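# A Short Proof That Planted Clique Conjectures Are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirahara and Shimizu (STOC 2024) showed that eleven forms of the planted clique conjecture are equivalent. They include search and decision versions, with success probabilities ranging from inverse polynomial to exponentially close to 1. We give a short, self-contained proof of this theorem. An algorithm that violates any of the conjectures yields a test that accepts planted graphs polynomially more often than random graphs, and a single reduction recovers the clique from any such test. The analysis uses Parseval's identity, the inequalities of Doob and Hoeffding, and Yao's direct product argument. The same proof gives a stronger theorem: under the conjecture, no efficient algorithm detects a planted clique of size *exactly* $k$ with advantage $n^{\gamma}\cdot k^2/n$, for any constant $\gamma>0$. This matches edge counting up to the factor $n^\gamma$ and settles a case that Hirahara and Shimizu left open.

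## 1 Introduction

The *planted clique problem* of Jerrum [Jer92] and Kučera [Kuč95] concerns the following random graphs. For $C\subseteq[n]$, let $\mathcal G_C$ be the distribution of graphs on $[n]$ in which $C$ is a clique and all other pairs are decided by independent fair coins. Taking $C=\emptyset$ gives the Erdős–Rényi distribution $\mathcal G(n,1/2)$. A uniformly random $k$-set $C$ gives $\mathcal G(n,1/2,k)$. Putting each vertex in $C$ independently with probability $k/n$ gives the *binomial-$k$ model* $\widetilde{\mathcal G}(n,1/2,k)$.

We call an algorithm *efficient* if it is randomized and runs in polynomial time. The clique can be found efficiently when $k=\Omega(\sqrt n)$ [AKS98], and this is believed to be essentially the limit.

**Conjecture 1.1** (Search version)**.** *For every efficient $A$, every $\alpha\in(0,1/2)$ and all large $n$, the probability that $A$ finds a $k$-clique in $\mathcal G(n,1/2,k)$, where $k=\lceil n^{1/2-\alpha}\rceil$, is less than $1/2$.*

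For an algorithm $A$ that accepts or rejects, let $p_k(A)$ be its acceptance probability on $\mathcal G(n,1/2,k)$. In particular, $p_0(A)$ refers to $\mathcal G(n,1/2)$. Its *advantage* is $\mathrm{Adv}_k(A):=|p_k(A)-p_0(A)|$.

**Conjecture 1.2** (Decision version)**.** *For every efficient $A$, every $\alpha\in(0,1/2)$ and all large $n$, some $k\ge n^{1/2-\alpha}$ satisfies $\mathrm{Adv}_k(A)<1/3$.*

Alon et al. [AAKMRX07] reduced search to decision when the distinguisher has very small error. Hirahara and Shimizu [HS23] allowed large error, at a substantial cost in the clique size. They later proved that the two conjectures and nine variants are all equivalent [HS24].

That proof has many parts. It analyzes a shrinking reduction and an embedding reduction through a concentration inequality for read-$\kappa$ families, the transportation method, and exchange lemmas for samplers. Partial recovery and fixed clique sizes then need reductions of their own. Nagda and Raghavendra [NR25] subsequently determined the optimal advantage in the binomial-$k$ model up to a factor $1+o(1)$. Their argument starts from a decision version of the conjecture and uses hypercontractivity. We know of no other proof of the full equivalence.

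### 1.1 Our Results

We reprove the main theorem of [HS24] without this machinery and add two items to it. Items 1 to 11 are numbered as in [HS24, Theorem 1.3].

**Theorem 1.3.** *Items 1 to 13 below are equivalent.*

1. *Conjecture 1.1.*
2. *Conjecture 1.2.*

Each of Items 3 to 12 is asserted for every efficient $A$, all constants $\alpha\in(0,1/2)$ and $\beta,\gamma,c>0$, and all large $n$. Clique sizes range over $[n]$. We begin with the statements that look weakest. Here $\mathrm K$ denotes Kolmogorov complexity.

3. (Exponentially weak decision) *Some $k\ge n^{1/2-\alpha}$ satisfies $\mathrm{Adv}_k(A)<1-\exp(-n^\gamma)$.*
4. (Exponentially weak search) *For some $k\ge n^{1/2-\alpha}$, $A$ finds a $k$-clique in $\mathcal G(n,1/2,k)$ with probability less than $1-\exp(-n^\gamma)$.*
5. (Worst-case search) *For some $k\ge n^{1/2-\alpha}$, some $n$-vertex graph $G$ has a $k$-clique, satisfies $\mathrm K(G)\ge\binom n2-\binom k2+\log_2\binom nk-n^\gamma$, and is such that $A(G)$ is a $k$-clique of $G$ with probability at most $1/2$.*

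Next come the statements that look strongest.

6. (Strong search) *For $k=\lceil n^{1/2-\alpha}\rceil$, $A$ finds a $k$-clique in $\mathcal G(n,1/2,k)$ with probability less than $n^{-c}$.*
7. (Binomial $k$) *For every $k$, the acceptance probabilities of $A$ on $\widetilde{\mathcal G}(n,1/2,k)$ and $\mathcal G(n,1/2)$ differ by less than $n^\gamma k^2/n$.*
8. (Adversarial $k$) *For every $k$, some $k'\ge k$ satisfies $\mathrm{Adv}_{k'}(A)<n^\gamma k^2/n$.*
9. (Fixed $k$) *For every $k$, $\mathrm{Adv}_k(A)<n^\gamma\sqrt{k^3/n}$. If $k\le n^{1/2-\alpha}$, then also $\mathrm{Adv}_k(A)<1-n^{-3}$.*
10. ($k$ versus $k-1$) *For every $k$, $|p_k(A)-p_{k-1}(A)|<n^\gamma\sqrt{k^2/n}$.*
11. (Partial recovery) *For $k=\lceil n^{1/2-\alpha}\rceil$, $A$ finds a clique of size $\lceil(2+\beta)\log_2n\rceil$ in $\mathcal G(n,1/2,k)$ with probability less than $n^{-c}$.*

Item 9 gives a small advantage only for $k\ll n^{1/3}$, and the range $n^{1/3}\le k\ll n^{1/2}$ was left open in [HS24]. Our first additional item covers every $k$. To our knowledge it is new.

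12. (Optimal advantage for fixed $k$) *For every $k$, $\mathrm{Adv}_k(A)<n^\gamma k^2/n$.*

Edge counting achieves advantage $\Theta(k^2/n)$ for $2\le k\le\sqrt n$ (see [HS24, Appendix B]), so this is tight up to the factor $n^\gamma$. Item 12 also shortens the proof, since it implies Items 2, 3 and 7 to 10 by one-line calculations.

The last item is the one through which all the reductions pass.

**Definition 1.4.** Let $T$ be an efficient algorithm that receives an $n$-vertex graph and an advice value $a\in[n^c]$, where $c\in\mathbb N$ is a constant. Write $T_a$ for $T$ with advice $a$. We call $T$ a *ratio test* if, for some constant $\delta>0$ and infinitely many $n$, there are $a\in[n^c]$ and $k\le n^{1/2-\delta}$ with
$$p_k(T_a)\ \ge\ n^{\delta}\bigl(p_0(T_a)+n^{-c}\bigr).\tag{1}$$

13. *There is no ratio test.*

**Remark 1.5.** Two quantifiers above follow the proofs in [HS24] rather than the wording of its introduction. Item 5 is introduced there with "there exists $\alpha$", whereas the statement proved [HS24, Theorem 8.1] has "for all $\alpha$". Item 9 is printed with no upper limit on $k$. The bound $1-n^{-3}$ needs such a limit, since it fails for $k=n$. Also, [HS24] allows $\alpha\ge1/2$ in Items 2 to 5 and 11, which adds nothing to those statements. We do not treat its separate theorem on refutation algorithms.

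## 2 Proof Overview

The proof has the shape
$$\neg 11\ \text{ or }\ \neg12\quad\Longrightarrow\quad\text{a ratio test exists}\quad\Longrightarrow\quad\neg4.$$
The other implications are routine. We use the embedding reduction of [HS23], which hides a small graph $H$ at a random position in a random $n$-vertex graph. The probability that a test accepts the result is called the *score* of $H$.

### 2.1 From a Small Advantage to a Large Ratio

Suppose that $A$ has advantage $\varepsilon\gg k^2/n$, and let $H$ have $m$ vertices. If $H$ is uniformly random, Parseval's identity shows that its score deviates from $p_0$ by at most $m/n$ on average. If $H$ has a planted $k$-clique, its mean score is $p_k$, so the average deviation is at least $\varepsilon$. Choose $k^2\ll m\ll\varepsilon n$, and accept $H$ with probability equal to the deviation. This is a ratio test, and we needed no concentration bound for planted graphs to see it.

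The variance bound is a counterpart of the eigenvalue computation in [NR25, Fact 3.3]. That paper also passes through a statistic whose planted mean is large compared with its size on random graphs.

### 2.2 From a Ratio Test to the Clique

Yao's argument for amplifying one-way functions [Yao82] shows that almost every small graph with exactly $k$ planted vertices scores well above $p_0$. The argument applies because induced subgraphs that overlap only in the clique are independent.

The difficulty is the word "exactly", since we cannot control how many planted vertices a piece of the input contains. If it contains at least $k$, then some prefix of it contains exactly $k$, so we try all prefixes. This idea appears in [HS24, Lemma 5.7], where a union bound over the prefixes requires the error to be below $1/n$ already. Our main observation is that, on a random graph, **the scores of the prefixes form a martingale**. Doob's inequality therefore controls all prefixes at the price of one.

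We obtain a test with constant error for all clique sizes at least $k$. A majority vote over disjoint blocks makes the error exponentially small, as in [HK11] and [HS24, Appendix E]. Following [AAKMRX07], we run this vote on the non-neighbors of each vertex to decide whether the vertex is in the clique.

### 2.3 Organization

Section 3 lists the tools, and Section 4 establishes the properties of scores. Section 5 recovers the clique from a ratio test, and Section 6 constructs ratio tests. Section 7 treats Item 5. Section 8 completes the proof.

## 3 Preliminaries

We write $G[I]$ for the subgraph induced by $I$. Constants used by algorithms may be taken rational. Algorithms may draw uniform integers from a range; simulating this with coins costs an exponentially small error, which we ignore. Besides Chebyshev's inequality, we use three textbook facts.

**Fact 3.1** (Hoeffding [Hoe63])**.** *Let $X$ be the average of $s$ random variables in $[0,1]$ that are independent, or are sampled without replacement from a finite population. For $t\ge 0$, each of $\Pr[X\ge\mathbb EX+t]$ and $\Pr[X\le\mathbb EX-t]$ is at most $\exp(-2st^2)$.*

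**Fact 3.2** (Doob; see [Wil91, Chapter 14])**.** *If $M_0,\dots,M_s$ is a nonnegative martingale and $\lambda>0$, then $\Pr[\max_iM_i\ge\lambda]\le\mathbb E[M_0]/\lambda$.*

**Fact 3.3** (Parseval; see [O'D14, Chapter 1])**.** *Let $x$ be uniform in $\{\pm1\}^N$. The monomials $\chi_S(x)=\prod_{i\in S}x_i$ form an orthonormal basis of the real functions of $x$. In particular, $f=\sum_S\hat f(S)\chi_S$ has variance $\sum_{S\ne\emptyset}\hat f(S)^2$.*

## 4 Embedding Reduction

Fix $n$ and an algorithm $T$ that accepts or rejects $n$-vertex graphs. Write $p_k=p_k(T)$.

**Definition 4.1.** Let $H$ be a graph with at most $n$ vertices. To sample $\mathrm{Emb}_n(H)$, copy the edges and non-edges of $H$ along a uniformly random injection into $[n]$, and decide all other pairs by independent fair coins. The *score* of $H$ is
$$f(H):=\Pr[T\text{ accepts }\mathrm{Emb}_n(H)].$$

Scores are conditional expectations of a single function.

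**Lemma 4.2.** *Let $C\subseteq I\subseteq[n]$ and $G\sim\mathcal G_C$. Then*
$$f(G[I])=\mathbb E\bigl[f(G)\bigm|G[I]\bigr].$$
*This random variable has mean $p_{|C|}$, and its distribution depends only on $|C|$ and $|I|$.*

*Proof.* The graph $\mathrm{Emb}_n(G)$ is a random relabeling of $G$, so it is distributed as $\mathcal G(n,1/2,|C|)$. Since $C\subseteq I$, the pairs of $G$ that are not inside $I$ are fair coins independent of $G[I]$. Conditioned on $G[I]$, the graph $\mathrm{Emb}_n(G)$ is therefore distributed as $\mathrm{Emb}_n(G[I])$. This gives the identity and the mean. The last claim holds because isomorphic graphs have equal scores. □

Without a clique, the score stays close to $p_0$.

**Lemma 4.3.** *If $m\le n$ and $H\sim\mathcal G(m,1/2)$, then $\mathbb E[(f(H)-p_0)^2]\le m^2/(4n^2)$.*

*Proof.* Expand $f$ on $n$-vertex graphs as $\sum_S\hat f(S)\chi_S$, where $S$ ranges over sets of vertex pairs. Taking the conditional expectation given $G[I]$ keeps exactly the terms with $S\subseteq\binom I2$. By Lemma 4.2, every $m$-set $I$ thus satisfies
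$$\mathbb E[(f(H)-p_0)^2]=\sum_{\emptyset\ne S\subseteq\binom I2}\hat f(S)^2.$$
Average over all $I$. A nonempty $S$ involves at least two vertices, so it is counted with probability at most $(m/n)^2$. Finally, $\sum_{S\neq\emptyset}\hat f(S)^2\le1/4$ because $f$ takes values in $[0,1]$. □

With a clique, the score is rarely far below $p_k$. The proof is Yao's argument.

**Lemma 4.4.** *Let $r\in\mathbb N$ and $C\subseteq I\subseteq[n]$, with $|C|=k$ and $|I|\le n/r$. For $\theta>0$, put $b:=\Pr_{G\sim\mathcal G_C}[f(G[I])<\theta]$. Then $p_k\le e^{-br}+r\theta$.*

*Proof.* Since $r|I|\le n$, there are sets $I_1,\dots,I_r\subseteq[n]$ of size $|I|$ that contain $C$ and are otherwise disjoint. The graphs $G[I_j]$ share no random pair. Hence the events $B_j=\{f(G[I_j])<\theta\}$ are independent. By Lemma 4.2, each has probability $b$, and $\mathbb E[f(G)\mathbf 1_{B_j}]=\mathbb E[f(G[I_j])\mathbf 1_{B_j}]\le\theta$. Therefore
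$$p_k=\mathbb E[f(G)]\le\Pr[\text{no }B_j\text{ occurs}]+\sum_{j=1}^r\mathbb E[f(G)\mathbf 1_{B_j}]\le(1-b)^r+r\theta\le e^{-br}+r\theta.\qquad\square$$

## 5 Search to Decision Reduction

**Theorem 5.1** (¬13 ⇒ ¬4)**.** *Suppose there is a ratio test with constants $c$ and $\delta$, where $\delta\le1/4$ without loss of generality. Then an efficient algorithm outputs the planted set of $\mathcal G(n,1/2,k')$ with probability at least $1-\exp(-n^{\delta/5})$, for infinitely many $n$ and every $k'\ge n^{1/2-\delta/2}$.*

Let $T$ be the ratio test. Fix a large $n$ for which (1) holds, with advice $a^*$ and clique size $k$. The algorithm will know neither $a^*$ nor $k$. Let $f_a$ be the score defined by $T_a$, and put
$$r:=\lceil n^{\delta/4}\rceil,\qquad\eta:=n^{-c}.$$

### 5.1 Testing a Block

Let $U\subseteq[n]$, and let $U_i$ consist of its $i$ smallest elements. The test $D_a$ acts on $G[U]$ as follows.

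1. For $i=0,\dots,|U|$, estimate $f_a(G[U_i])$ by the average $x_i$ of $n^{2c+1}$ independent trials.
2. Accept if and only if $\max_ix_i\ge9x_0+11\eta$.

**Lemma 5.2.** *Fix $C,U\subseteq[n]$ with $|U|\le n/r$, and let $G\sim\mathcal G_C$.*

1. *If $C\cap U=\emptyset$, then for every $a$, $D_a$ accepts $G[U]$ with probability at most $1/4$.*
2. *If $|C\cap U|\ge k$, then $D_{a^*}$ accepts $G[U]$ with probability at least $3/4$.*

*Proof.* Write $M_i=f_a(G[U_i])$ and $p_j=p_j(T_a)$, so that $M_0=p_0$. By Fact 3.1, with probability $1-o(1)$ the estimates are *accurate*, meaning that $|x_i-M_i|\le\eta$ for all $i$.

In the first case $G[U]$ is uniformly random, so we may assume $C=\emptyset$. By Lemma 4.2, $M_i=\mathbb E[f_a(G)\mid G[U_i]]$ is a nonnegative martingale. Acceptance with accurate estimates implies $\max_iM_i\ge9p_0+\eta$. By Fact 3.2, this has probability at most $1/9$.

In the second case take $a=a^*$, and choose $i$ with $|C\cap U_i|=k$. The graph $G[U_i]$ has the same distribution as under $\mathcal G_{C\cap U_i}$, so Lemma 4.4 applies to it. Put $\theta:=21(p_0+\eta)$ and $b:=\Pr[M_i<\theta]$. By (1), $r\theta\le21rn^{-\delta}p_k\le p_k/2$. Hence
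$$e^{-br}\ge p_k/2\ge\eta/2,$$
which gives $b\le\ln(2n^c)/r=o(1)$. If $M_i\ge\theta$ and the estimates are accurate, then $x_i\ge21p_0+20\eta\ge9x_0+11\eta$, and the test accepts. □

### 5.2 Recovering the Clique

*Proof of Theorem 5.1.* Fix disjoint blocks $V_1,\dots,V_r\subseteq[n]$ of size $\lfloor n/r\rfloor$. On input $G$, do the following.

1. For each vertex $v$ and each $j\in[r]$, let $U_{v,j}$ be the set of non-neighbors of $v$ in $V_j\setminus\{v\}$.
2. Discard $v$ if, for some $a\in[n^c]$, the test $D_a$ accepts at least half of $G[U_{v,1}],\dots,G[U_{v,r}]$.
3. Output the vertices that were not discarded.

This takes polynomial time. Let $G\sim\mathcal G(n,1/2,k')$ have planted set $C$. Our parameters ensure that $k'\ge16rk$ and $k'\ge4r^3$ for large $n$.

We first count the planted vertices in $U_{v,j}$. If $v\in C$, there are none. For the other vertices we apply Fact 3.1 twice. A block has at least $n/(2r)$ vertices, so
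$$\Pr\bigl[|C\cap V_j|<k'/(4r)\bigr]\le\exp(-k'/(8r^2))\le e^{-r/8}.$$
Now fix $C$ with $s:=|C\cap V_j|\ge k'/(4r)$, and let $v\notin C$. Then $|C\cap U_{v,j}|\sim\mathrm{Bin}(s,1/2)$. This is at least $s/4\ge k$, except with probability $e^{-s/8}\le e^{-r/8}$. Thus, except with probability $(n+1)re^{-r/8}$, we have $|C\cap U_{v,j}|\ge k$ for all $v\notin C$ and all $j$.

Next fix $v$, and condition on $C$ and on the pairs containing $v$. This determines the disjoint sets $U_{v,1},\dots,U_{v,r}$ and reveals no random pair inside them. For each $a$, the $r$ runs of $D_a$ are therefore independent, and Lemma 5.2 applies to each run. Fact 3.1 gives the following.

- If $v\in C$, each $a$ causes $v$ to be discarded with probability at most $e^{-r/8}$.
- If $v\notin C$ and $|C\cap U_{v,j}|\ge k$ for all $j$, then $a^*$ causes $v$ to be discarded, except with probability $e^{-r/8}$.

By a union bound, the output differs from $C$ with probability at most $\bigl((n+1)r+n^{c+1}\bigr)e^{-r/8}\le\exp(-n^{\delta/5})$. □

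## 6 Hardness Amplification

By Theorem 5.1, to amplify a weak algorithm it suffices to turn it into a ratio test.

### 6.1 Search Versions

A union bound gives
$$\Pr[\mathcal G(n,1/2)\text{ has an }\ell\text{-clique}]\le\bigl(n2^{-(\ell-1)/2}\bigr)^{\ell}.\tag{2}$$

**Lemma 6.1** (¬11 ⇒ ¬13)**.** *If Item 11 fails, then a ratio test exists.*

*Proof.* Let $A,\alpha,\beta,c$ violate Item 11. Let $T$ ignore its advice and accept when $A$ outputs a clique of size at least $(2+\beta)\log_2n$. By (2), $p_0(T)=n^{-\omega(1)}$. For infinitely many $n$ and $k=\lceil n^{1/2-\alpha}\rceil$, we have $p_k(T)\ge n^{-c}$. So $T$ is a ratio test with constants $\lceil c\rceil+1$ and $\delta=\alpha/2$. □

### 6.2 Decision Versions

**Theorem 6.2** (¬12 ⇒ ¬13)**.** *If Item 12 fails, then a ratio test exists.*

*Proof.* Suppose that for infinitely many $n$, some $k\in[n]$ satisfies $\mathrm{Adv}_k(A)\ge n^\gamma k^2/n$. For such $n$ and $k$, put
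$$m:=\lceil k^2n^{\gamma/2}\rceil,\qquad c:=\lceil2/\gamma\rceil.$$
An advantage is at most 1, so $m\le n$. Also $n\le m^c$, so infinitely many values of $m$ arise, and $n$ is a legal advice value for $m$-vertex graphs.

Given an $m$-vertex graph $H$ and advice $n\ge m$, the test $T$ runs $A$ on $n^2$ independent samples of $\mathrm{Emb}_n(H)$ and on $n^2$ independent samples of $\mathcal G(n,1/2)$. Let $Z$ be the first acceptance frequency minus the second. The test accepts with probability $|Z|$. On advice smaller than $m$, it rejects. Its running time is polynomial in $m$.

Let $f$ be the score defined by $A$. Given $H$, the variable $Z$ has mean $f(H)-p_0(A)$ and variance at most $1/(2n^2)$. Let $q_j$ be the acceptance probability of $T$, with advice $n$, on $\mathcal G(m,1/2,j)$. For $H\sim\mathcal G(m,1/2)$, Lemma 4.3 gives
$$q_0=\mathbb E|Z|\le\sqrt{\mathbb E[Z^2]}\le\sqrt{\frac{m^2}{4n^2}+\frac1{2n^2}}\le\frac mn.$$
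For $H\sim\mathcal G(m,1/2,k)$, Lemma 4.2 gives
$$q_k=\mathbb E|Z|\ge|\mathbb EZ|=\mathrm{Adv}_k(A)\ge\frac{n^{\gamma/2}}2\cdot\frac mn.$$
Since $m^{-c}\le m/n$, for large $n$ we obtain
$$q_k\ge\tfrac14n^{\gamma/2}(q_0+m^{-c})\ge m^{\gamma/4}(q_0+m^{-c}).$$
Finally, $k^2\le mn^{-\gamma/2}\le m^{1-\gamma/2}$. Thus $T$ is a ratio test with $\delta=\gamma/4$. □

## 7 The Worst-Case Version

This section follows the argument of [HS24, Section 8], with direct counting in place of the coding theorem. Recall that $\mathrm K(G)$ is the length of a shortest program that prints $G$.

**Lemma 7.1.** *¬4 ⇒ ¬5 ⇒ ¬6.*

*Proof.* Put $L:=\binom n2-\binom k2+\log_2\binom nk$. Under $\mathcal G(n,1/2,k)$, the probability of a graph is $2^{-L}$ times its number of $k$-cliques.

Let $A,\alpha,\gamma$ violate Item 4 at a large $n$, and let $k\ge n^{1/2-\alpha}$. Let $E$ be the set of graphs with a $k$-clique on which $A$ succeeds with probability at most $1/2$. Then $|E|\,2^{-L}/2\le\exp(-n^\gamma)$. The set $E$ is computable from $n$ and $k$, so a member is described by $n$, $k$ and its index in $E$. Every $G\in E$ therefore has
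$$\mathrm K(G)\le L-n^\gamma+O(\log n)<L-n^{\gamma/2}.$$
Hence $A$ violates Item 5 with exponent $\gamma/2$.

Now let $A,\alpha,\gamma$ violate Item 5 at a large $n$, and let $G\sim\mathcal G(n,1/2,k)$ with $k=\lceil n^{1/2-\alpha}\rceil$. At most $n^{2j}$ sets of size $k$ have exactly $j$ vertices outside the planted set, and each of them spans at least $j(k-1)/2$ random pairs. So $G$ has a second $k$-clique with probability at most $\sum_{j\ge1}(n^22^{-(k-1)/2})^j=o(1)$.

Fewer than $2^{L-n^\gamma+1}$ graphs have complexity below $L-n^\gamma$. Those with a unique $k$-clique have total probability at most $2^{1-n^\gamma}$. Thus $\mathrm K(G)\ge L-n^\gamma$ with probability $1-o(1)$, and $A$ succeeds with probability at least $1/2-o(1)$. This violates Item 6. □

## 8 Putting It All Together

*Proof of Theorem 1.3.* We show that each item fails if and only if Item 4 fails.

**Search versions.** Clearly ¬4 ⇒ ¬1 ⇒ ¬6, and Lemma 7.1 gives ¬4 ⇒ ¬5 ⇒ ¬6. Keeping $\lceil3\log_2n\rceil$ vertices of the output gives ¬6 ⇒ ¬11. Lemma 6.1 and Theorem 5.1 give ¬11 ⇒ ¬13 ⇒ ¬4. So Items 1, 4, 5, 6, 11 and 13 are equivalent.

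**Item 4 implies the decision versions.** By Theorems 6.2 and 5.1, Item 4 implies Item 12. Item 12 holds for every positive exponent, and it yields the others as follows.

- *Items 2 and 3.* For $k=\lceil n^{1/2-\alpha}\rceil$, exponent $\alpha$ gives $\mathrm{Adv}_k(A)=O(n^{-\alpha})$.
- *Item 7.* The clique size $J\sim\mathrm{Bin}(n,k/n)$ has $\mathbb E[J^2]\le2k^2$. With exponent $\gamma/2$, the difference is at most $\mathbb E[\mathrm{Adv}_J(A)]\le2n^{\gamma/2}k^2/n<n^\gamma k^2/n$.
- *Item 8.* Take $k'=k$.
- *Item 9.* We have $k^2/n\le\sqrt{k^3/n}$. For $k\le n^{1/2-\alpha}$, exponent $\alpha$ gives $\mathrm{Adv}_k(A)<n^{-\alpha}$.
- *Item 10.* By the triangle inequality, $|p_k(A)-p_{k-1}(A)|\le\min\{1,2n^\gamma k^2/n\}\le\sqrt{2n^\gamma k^2/n}<n^\gamma\sqrt{k^2/n}$.

**The decision versions imply Item 4.** Let $F,\alpha,\gamma$ violate Item 4, consider the large $n$ at which they do so, and put $\ell:=\lceil n^{1/2-\alpha}\rceil$. Let $A$ accept when $F$ outputs a clique of size at least $\ell$. By (2), $p_0(A)\le e^{-\ell}$. Hence, for some constant $\gamma'>0$,
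$$\mathrm{Adv}_k(A)\ge1-\exp(-n^{\gamma'})\qquad\text{for all }k\ge\ell.$$
This violates Items 2, 3 and 9. Since $n^\alpha\ell^2/n=o(1)$, it also violates Items 8 and 12. It violates Item 7 at $k=2\ell$, because $\mathrm{Bin}(n,2\ell/n)\ge\ell$ with probability $1-o(1)$ by Chebyshev's inequality.

Finally, consider the test that accepts when $F$ outputs exactly $\ell+1$ vertices. It has $p_{\ell+1}-p_\ell=1-o(1)$, which violates Item 10 with exponent $\alpha/2$. □
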